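\documentclass[11pt,fleqn]{article}

\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=80pt]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{expl}[theorem]{Example}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill\rule{0.5em}{0.5em}\par\medskip}
\newenvironment{example}{\begin{expl}\rm}{\hfill$\blacklozenge$\end{expl}}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Coalitional Gately Values:\\ Core Selection with Separable Propensities to Disrupt}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
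\noindent
The Gately value lies in the Core of every balanced game with three players, but can leave the Core when there are four. We show that it has a canonical extension to a Core selector for any number $n\geqslant 3$ of players. Call the propensities to disrupt \emph{separable} if the percentage by which a change in one coalition's worth alters its propensity to disrupt against a second coalition does not depend on the worth of the second. On the games with a full-dimensional Core, we determine all continuous, translation covariant selectors of the interior of the Core that have this property. They form an $(n-1)$-parameter family, which in each such game passes through every interior point of the Core exactly once. Exactly one member is scale covariant. It is a rational function of the worths, extends continuously to a Core selector on all balanced games, and equals the Gately value for $n=3$. These results hold for every family of admissible coalitions that contains the singletons and their complements. The smallest such family gives a new axiomatisation of the $n$-player Gately value on the interior of the class of regular games.
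\end{abstract}

\begin{description}
\item[Keywords:] Cooperative game; Gately value; propensity to disrupt; Core selector; potential.
\item[JEL classification:] C71
\end{description}

\section{Introduction: Gately's programme beyond three players}

\citet{Gately1974} wanted to single out one stable division of the gains from cooperation. He compared what a departing player destroys for the others with what she gives up herself, and he made this ratio, her \emph{propensity to disrupt}, the same for all players. The outcome has a closed form, whose domain was clarified by \citet{SA}. \citet[Theorem 4.2]{GM} proved that with three players the method achieves its aim: the Gately value is in the Core whenever the Core is non-empty.

With four players this fails, as \citet{LV} had observed. There have been two responses. One keeps the formula and restricts the games. In this vein, \citet[Theorem 5.3]{GM} identify the games in which the Gately value, or one of their $\alpha$-Gately values, belongs to the Core. The other keeps the Core and gives up the formula. This leads to the Disruption Nucleolus of \citet{LV}, which is defined by lexicographic optimisation; see also \citet{CRS}. Neither response identifies a property of Gately's formula that is compatible with Core selection for every $n$ and that determines the selection. We provide such a property.

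\paragraph{Separable propensities to disrupt}

The surplus of a coalition is its payoff less its worth. The propensity to disrupt of $S$ against $T$ is the surplus of $T$ divided by that of $S$. Gately's ratio is the case in which $S$ is a single player and $T$ is her complement. Suppose that the worth of $S$ changes and the solution is recomputed. We ask that the resulting percentage change in the propensity of $S$ against $T$ be the same whatever the worth of $T$. Equivalently, the surpluses are proportional to weights, and no coalition's weight depends on its own worth.

This is one functional equation for each pair of coalitions, imposed on only $n-1$ unknown functions. Our main result, Theorem \ref{thm:main}, solves the system. It concerns rules that are defined on all games with a full-dimensional Core and that select an interior point of the Core, so that every propensity is finite. Among such rules, those that are continuous, translation covariant and separable form a family $G^b$, indexed by the vectors $b\in\R^N$ with zero sum. Scale covariance leaves only $G=G^0$, which we call the \emph{coalitional Gately value}. The axioms prescribe no functional form and no differentiability, yet $G$ is a rational function of the worths.

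\paragraph{Relationship with the Core and with other values}

In a three-player trade example, \citet{GM} find that their $\alpha$-Gately values trace out the relative interior of the Core. For the family $G^b$ this is a general fact. In every game with a full-dimensional Core, $b\mapsto G^b(v)$ is a homeomorphism onto the interior of the Core (Theorem \ref{thm:homeo}). The weighted Shapley values have a similar property, but they all lie in the Core only if the game is convex \citep{MSS}.

The value $G$ extends continuously to all balanced games (Theorem \ref{thm:formula}). It is the Gately value if only single players and their complements can disrupt, and in particular if $n=3$ (Corollary \ref{cor:gately}). When all coalitions can disrupt, it is self-dual, respects the desirability ordering of the players, never lowers a coalition's total payoff when that coalition's worth rises, and equals the Shapley value on balanced 2-games (Proposition \ref{prop:properties}).

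\paragraph{Related methods}

The axiomatisation of the Gately value in \citet[Theorem 3.11]{GM} assumes proportionality to the marginal contributions; see \citet{GB} for the wider theory of such compromise values. Our axiom is closer in spirit to the balanced contributions of \citet{Myerson}, the potential of \citet{HM} and its ratio version in \citet{Ortmann}. The passage from the axiom to a potential is the argument of \citet{MS}.

The construction has a geometric antecedent. For $b=0$ our surpluses are the barycentric coordinates of \citet{Wachspress} and \citet{Warren96}, in the dual-volume form of \citet{JSWD}, applied to the cone of balanced games described by \citet{GGM}. The known uniqueness theorem for these coordinates assumes that they are rational with numerators of least degree \citep{Warren03,BW}. It does not apply here, since we assume only continuity and must allow for $b\neq0$. Our proof borrows a finiteness argument from the theory of box splines \citep{DM}, the idea of expanding over vertices from \citet{Brion}, and an induction over residues that is familiar from canonical forms \citep{ABL}. We prove the versions that we need.

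\paragraph{Structure of the paper}

Section 2 treats a four-player example. Section 3 introduces the axioms, constructs the values $G^b$ and relates them to the Core. Section 4 proves the characterisation. Section 5 compares $G$ with the Gately and Shapley values.

\section{An illustrative example: A power pool with four members}

Four utilities consider pooling their capacity. A single utility saves nothing, any three save $8$, and all four save $12$. The neighbours in $T=\{1,2\}$ can save $7$ by themselves, and no other pair can act alone. Every marginal contribution $M_i=v(N)-v(N-i)$ equals $4$. The Gately value is $(3,3,3,3)$, and $T$ blocks it.

\paragraph{Repairing Gately's formula}

Keep the list of coalitions that can act, but let their worths vary. Write $v_i=v(\{i\})$ and $c_i=M_i-v_i$, and put
\begin{align*}
\ell_1&=v(N)-\textstyle\sum_j v_j, & \ell_2&=v(N)-v(T)-v_3-v_4,\\
\ell_3&=M_1+M_2-v(T), & \ell_4&=\textstyle\sum_j M_j-v(N).
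\end{align*}
At any allocation, each $c_i$ and each $\ell_k$ is a sum of surpluses. They are therefore positive if the Core has an interior point. Let $\kappa_k=1/(\ell_k\ell_{k+1})$ for $k=1,2,3$, let $\kappa=\kappa_1+\kappa_2+\kappa_3$, and define
\begin{equation}\label{eq:example}
x_i=v_i+\frac{\kappa_2+\kappa_3}{\kappa}\,c_i\quad(i\in T),\qquad
x_i=v_i+\frac{\kappa_3}{\kappa}\,c_i\quad(i\notin T).
\end{equation}
From $c_1+c_2=\ell_1-\ell_2+\ell_3$ and $c_3+c_4=\ell_2-\ell_3+\ell_4$ we get
\[
\sum_i x_i=v(N)\qquad\mbox{and}\qquad x_1+x_2-v(T)=\frac1\kappa\Big(\frac1{\ell_1}+\frac1{\ell_4}\Big)>0 .
\]
Since also $v_i<x_i<M_i$, the allocation $x$ is in the Core. For the power pool, $\ell=(12,5,1,4)$ and $x=\tfrac17(27,27,15,15)$.

\paragraph{The property behind the formula}

Multiply all surpluses by $\kappa/(c_1c_2c_3c_4)$. The surplus of $T$ becomes $(1/\ell_1+1/\ell_4)/(c_1c_2c_3c_4)$, in which $v(T)$ does not occur. The surplus of player 3 becomes $\kappa_3/(c_1c_2c_4)$, in which $v_3$ does not occur. The same happens for each of the other seven coalitions.

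Consequently, raising $v(T)$ from $7$ to $7\tfrac12$ doubles the propensity to disrupt of $T$ against player 3, and it does so for every value of $v_3$ at which both games have a full-dimensional Core. It will follow from Theorem \ref{thm:main} that (\ref{eq:example}) is the only continuous, translation and scale covariant selector of the interior of the Core that is separable in this way for all pairs of coalitions.

\section{Cooperative games and coalitional Gately values}

Throughout, $N=\{1,\ldots,n\}$ with $n\geqslant3$, and $\F_0=\{\,\{i\},N-i\mid i\in N\}$. We fix a family $\F$ of \emph{admissible} coalitions with $\F_0\subseteq\F\subseteq2^N\setminus\{\varnothing,N\}$. A \emph{game} is a function $v\colon\F\cup\{N\}\to\R$. We call $\F$ \emph{complete} if it contains every non-empty proper coalition. This is the usual model of a cooperative game.

We write $\one_S\in\R^N$ for the indicator vector of $S$, and $\delta_S$ for the game that equals $1$ at $S$ and $0$ elsewhere. A vector $z\in\R^N$ is identified with the additive game $z(S)=\sum_{i\in S}z_i$, and $H=\{z\in\R^N\mid z(N)=0\}$. The symbols $v_i$, $M_i$ and $c_i$ are as in Section 2.

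An \emph{allocation} is a vector $x\in\R^N$ with $x(N)=v(N)$. The \emph{surplus} of $S$ at $x$ is $s_S(v,x)=x(S)-v(S)$. The \emph{Core} $C(v)$ consists of the allocations at which every $S\in\F$ has a non-negative surplus, and $C^\circ(v)$ of those at which every $S\in\F$ has a positive surplus. The classes of \emph{balanced} and \emph{strictly balanced} games are
\[
\B=\{v\mid C(v)\neq\varnothing\}\qquad\mbox{and}\qquad\B^\circ=\{v\mid C^\circ(v)\neq\varnothing\}.
\]
The class $\B^\circ$ is an open convex cone with closure $\B$. A game belongs to $\B^\circ$ exactly when its Core has dimension $n-1$. In that case $C^\circ(v)$ is the interior of the Core in the space of allocations.

\subsection{Separable propensities to disrupt}

\begin{definition}
A \textbf{strict Core selector} is a map $f\colon\B^\circ\to\R^N$ with $f(v)\in C^\circ(v)$ for all $v\in\B^\circ$. We write $s^f_S(v)=s_S(v,f(v))$. For $S,T\in\F$, the \textbf{propensity to disrupt of $S$ against $T$} under $f$ is $d^f_{S,T}(v)=s^f_T(v)/s^f_S(v)$.
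\end{definition}

\noindent
For $T=N\setminus S$ this is the propensity to disrupt of \citet{LV}. We consider three properties of a strict Core selector $f$.
\begin{itemize}
\item[(i)] \textbf{Continuity:} $f$ is continuous on $\B^\circ$.
\item[(ii)] \textbf{Translation covariance:} $f(v+z)=f(v)+z$ for all $v\in\B^\circ$ and $z\in\R^N$.
\item[(iii)] \textbf{Separability:} for all distinct $S,T\in\F$ and all $\sigma,\tau\in\R$,
\[
\frac{d^f_{S,T}(v+\sigma\delta_S)}{d^f_{S,T}(v)}=\frac{d^f_{S,T}(v+\sigma\delta_S+\tau\delta_T)}{d^f_{S,T}(v+\tau\delta_T)}
\]
whenever these four games belong to $\B^\circ$.
\end{itemize}
Property (ii) is equivalent to the $\nu_v$-compromise property of \citet{GM}. We call $f$ \emph{scale covariant} if $f(\lambda v)=\lambda f(v)$ for all $\lambda>0$, and \emph{anonymous} if it commutes with all permutations of the players.

\begin{definition}
A \textbf{potential} of a strict Core selector $f$ is a function $\Omega\colon\B^\circ\to(0,\infty)$ such that, for every $S\in\F$, the weight $w_S=\Omega\,s^f_S$ does not depend on $v(S)$.
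\end{definition}

\noindent
In Gately's terms, the weighted propensities $w_S/s^f_S$ are equal for all coalitions, and $\Omega$ is their common level.

\begin{lemma}\label{lem:potential}
A strict Core selector $f$ is separable if and only if it has a potential. On each slice of $\B^\circ$ on which $v(N)$ is constant, the potential is unique up to a constant factor, and it is continuous if $f$ is.
\end{lemma}

\begin{proof}
If $f$ has a potential, then $d^f_{S,T}=w_T/w_S$, and both sides of (iii) equal $w_T(v+\sigma\delta_S)/w_T(v)$.

For the converse we follow \citet{MS}. A slice is an open convex subset of $\R^\F$. Take an open box in it and a base point in the box. Move from the base point to $v$ by adjusting the coordinates one at a time. When coordinate $S$ is adjusted, record the change in $\log s^f_S$, and let $-\log\Omega(v)$ be the sum of the recorded changes. Property (iii) says that exchanging two consecutive adjustments leaves this sum unchanged. Hence the order is immaterial. Adjusting $S$ last shows that $\log\Omega+\log s^f_S$ does not depend on $v(S)$. The function $\Omega$ is continuous on the box if $f$ is.

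On a box, the ratio of two potentials depends on no coordinate, so it is constant. The slice is simply connected, so the local potentials can be rescaled to fit together, uniquely up to one common factor. Finally, $\Omega s^f_S$ is locally constant along each line in direction $\delta_S$, and such a line meets the slice in an interval.
\end{proof}

\subsection{Construction of the coalitional Gately values}

For $b\in\R^N$ let
\[
A_b=\Big\{y\in\R^{\F\cup\{N\}}\ \Big|\ \sum_{S\in\F\cup\{N\}}y_S\one_S=b\Big\},\qquad
Y_b=\{y\in A_b\mid y_S\geqslant0\mbox{ for all }S\in\F\}.
\]
The coordinate $y_N$ may have either sign. The spaces $A_b$ are parallel and have dimension $m=|\F|+1-n$. The $y_S$ with $|S|\geqslant2$ are affine coordinates on each of them, and $dy$ denotes Lebesgue measure in these coordinates. On a hyperplane of $A_b$ on which $y_S$ is constant, we use the measure $d_Sy$ determined by $dy=dy_S\,d_Sy$.

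With $\ip yv=\sum_{S\in\F\cup\{N\}}y_Sv(S)$, define
\[
Z_b(v)=\int_{Y_b}e^{\ip yv}\,dy\qquad\mbox{and}\qquad
Z^S_b(v)=\int_{Y_b\cap\{y_S=0\}}e^{\ip yv}\,d_Sy\quad(S\in\F).
\]
For every $y\in A_b$ and every allocation $x$,
\begin{equation}\label{eq:pairing}
\ip yv=b\cdot x-\sum_{S\in\F}y_S\,s_S(v,x).
\end{equation}

\begin{lemma}\label{lem:geometry}
\begin{itemize}
\item[\rm(a)] For every $S\in\F$ there is some $\eta^S\in A_0$ with $\eta^S_S=0$ and $\eta^S_T>0$ for all $T\in\F\setminus\{S\}$.
\item[\rm(b)] The polyhedron $Y_b$ has dimension $m$ and contains no line. Its facets are the distinct sets $Y_b\cap\{y_S=0\}$, $S\in\F$.
\item[\rm(c)] $Z_b(v)$ and $Z_b^S(v)$ are finite, positive and continuous in $(b,v)\in\R^N\times\B^\circ$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $n\geqslant3$, the family $\F\setminus\{S\}$ contains all singletons or all coalitions $N-i$. The indicator vectors of either collection, together with $\pm\one_N$, generate $\R^N$ as a cone. Give weight $1$ to each $T\in\F\setminus\{S\}$, and cancel the resulting vector by adding a non-negative combination of these generators. This proves (a).

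By (a), $y_S$ is not constant on $A_b$, so some $y\in A_b$ has $y_S=0$. For large $t$, the point $y+t\eta^S$ satisfies all other constraints strictly. Moreover, the non-negative coordinates of a point of $Y_b$ determine $y_N$. This gives (b), and also the positivity in (c).

Formula (\ref{eq:pairing}) with $x\in C^\circ(v)$ shows that the integrands decay exponentially, locally uniformly in $(b,v)$. Translate the domain of integration into $A_0$, or into $A_0\cap\{y_S=0\}$, by a vector that depends linearly on $b$. By (a), each remaining constraint is given by a non-zero linear form on that space. The indicator of the domain therefore converges almost everywhere when $b$ converges, and dominated convergence completes the proof.
\end{proof}

\begin{definition}
For $b\in\R^N$, the \textbf{generalised coalitional Gately value} $G^b\colon\B^\circ\to\R^N$ is given by
\[
G^b_i(v)=v_i+\frac{Z_b^{\{i\}}(v)}{Z_b(v)}\qquad\mbox{for every }i\in N.
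\]
The \textbf{coalitional Gately value} is $G=G^0$.
\end{definition}

\noindent
Adding $t\one_N$ to $b$ multiplies all the integrals by $e^{tv(N)}$. It therefore suffices to consider $b\in H$.

\begin{theorem}\label{thm:exist}
For every $b$, the map $G^b$ is a strict Core selector that satisfies {\rm(i)--(iii)} and has potential $Z_b$. For all $v\in\B^\circ$, $S\in\F$ and $i\in N$,
\begin{equation}\label{eq:surplus}
s_S\big(v,G^b(v)\big)=\frac{Z_b^S(v)}{Z_b(v)}\qquad\mbox{and}\qquad G^b_i(v)=\frac{\partial\log Z_b(v)}{\partial b_i}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\eta\in A_0$. The vector field $e^{\ip yv}\eta$ decays exponentially on $Y_b$, so the divergence theorem gives
\[
\ip\eta v\,Z_b(v)=-\sum_{S\in\F}\eta_S\,Z_b^S(v).
\]
Thus the game $v+\sum_{S\in\F}(Z_b^S/Z_b)\,\delta_S$ is orthogonal to $A_0$, which means that it is additive. Its values at the singletons identify it as $G^b(v)$. This proves that $G^b(v)$ is an allocation and establishes the first formula in (\ref{eq:surplus}).

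By Lemma \ref{lem:geometry}(c), $G^b$ is a continuous strict Core selector. Replacing $v$ by $v+z$ multiplies $Z_b$ and every $Z_b^S$ by $e^{b\cdot z}$, which gives (ii). The integral $Z_b^S$ does not involve $v(S)$. Hence $Z_b$ is a potential, and (iii) holds.

Slicing $Y_b$ by the value of $y_S$ yields
\begin{equation}\label{eq:slice}
Z_b(v)=\int_0^\infty e^{rv(S)}\,Z^S_{b-r\one_S}(v)\,dr .
\end{equation}
For $S=\{i\}$ it follows that $Z_{b+t\one_S}(v)=e^{tv_i}\int_{-t}^\infty e^{rv_i}Z^{S}_{b-r\one_S}(v)\,dr$. The derivative at $t=0$ is $v_iZ_b(v)+Z_b^{\{i\}}(v)$, which is the second formula.
\end{proof}

\subsection{Generalised coalitional Gately values and the Core}

We use the Pr\'ekopa--Leindler inequality \citep{Prekopa} with its equality case \citep{Dubuc}. Suppose that $h_0,h_1,h\geqslant0$ have finite positive integrals on $\R^m$, and that $h(\frac{u+u'}2)^2\geqslant h_0(u)h_1(u')$ for all $u,u'$. Then $(\int h)^2\geqslant\int h_0\int h_1$. Equality requires $h_1$ to agree almost everywhere with a multiple of a translate of $h_0$.

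\begin{theorem}\label{thm:homeo}
For every $v\in\B^\circ$, the map $b\mapsto G^b(v)$ is a homeomorphism from $H$ onto $C^\circ(v)$.
\end{theorem}

\begin{proof}
To show surjectivity, fix $x\in C^\circ(v)$. For $b\in H$ put
\begin{equation}\label{eq:density}
h_x(b)=e^{-b\cdot x}Z_b(v)=\int_{Y_b}\exp\Big(-\sum_{S\in\F}y_S\,s_S(v,x)\Big)\,dy .
\end{equation}
On $Y_b$ we have $y_N=-\sum_{S\in\F}y_S|S|/n$. Hence $\|y\|+\|b\|$ is at most a fixed multiple of $\sum_{S\in\F}y_S$, and the integrand is at most $e^{-\varepsilon(\|y\|+\|b\|)}$ for some $\varepsilon>0$. So $h_x$ vanishes at infinity and attains a maximum on $H$. At a maximiser $b$, formula (\ref{eq:surplus}) shows that $G^b(v)-x$ is orthogonal to $H$. This vector also lies in $H$, so $G^b(v)=x$.

To show injectivity, let $b,b'\in H$. Since $\frac12(Y_b+Y_{b'})\subseteq Y_{(b+b')/2}$, the Pr\'ekopa--Leindler inequality gives
\[
Z_{(b+b')/2}(v)^2\geqslant Z_b(v)\,Z_{b'}(v).
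\]
Equality implies $Y_{b'}=Y_b+\zeta$ for some $\zeta\in A_{b'-b}$. For each $S\in\F$, the coordinate $y_S$ has minimum $0$ on both polyhedra, so $\zeta_S=0$. Then $b'-b=\zeta_N\one_N$, and therefore $b'=b$. It follows that $\log Z_b(v)$ is strictly concave on $H$, so its gradient is injective.

The map is continuous by Lemma \ref{lem:geometry}(c). By invariance of domain it is a homeomorphism.
\end{proof}

\noindent
The proof shows in what sense $G$ equalises the players' propensities to disrupt. At a proposal $x\in C^\circ(v)$, let the coalitions protest with independent, exponentially distributed intensities whose means are $1/s_S(v,x)$. Give each player the total intensity of the coalitions to which she belongs. Up to a constant factor, (\ref{eq:density}) is the density of the vector of deviations of these totals from their average. Thus $G(v)$ is the unique proposal at which the most likely outcome is that all players protest equally.

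\section{A characterisation of the coalitional Gately values}

We now show that there are no separable selectors satisfying (i) and (ii) other than the $G^b$. The plan is to expand an arbitrary potential as a finite sum of exponentials with rational coefficients, and then to determine the coefficients. The second task requires a lemma.

\subsection{Rational functions on a polyhedral cone}

Let $V$ be a real vector space of finite positive dimension. Let $(a_j)_{j\in J}$ be a finite family of non-zero vectors that spans $V$ and generates a pointed cone $K$. Write $D_j$ for differentiation along $a_j$. For a non-zero linear form $\ell$, put
\[
Q_\ell=\prod_{j\in J\colon\ell(a_j)\neq0}D_j .
\]
For a rational function $R$ on $V$, let $\deg_jR$ be the degree in $t$ of $R(p+ta_j)$ for generic $p$. This is the degree of the numerator less that of the denominator, with $\deg_j0=-\infty$. Let $\mathcal R(J)$ be the vector space of rational functions $R$ such that
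\begin{itemize}
\item[(R1)] $Q_\ell(\ell R)=0$ for every non-zero linear form $\ell$;
\item[(R2)] $\deg_jR<0$ for every $j\in J$;
\item[(R3)] $R$ is a polynomial divided by a product of linear forms, none of which has a zero in the interior of $K$.
\end{itemize}

\begin{lemma}\label{lem:rigid}
The space $\mathcal R(J)$ has dimension at most one. Each of its non-zero elements has a pole along the span of every facet of $K$.
\end{lemma}

\begin{proof}
We repeatedly use the following observation. If a rational function has a pole along a hyperplane $L$, then differentiation along a vector outside $L$ raises the order of that pole by one. No product of such derivatives can annihilate the function.

Suppose that $R\in\mathcal R(J)$ has a pole along $L=\ker\ell$. By (R1) and the observation, $\ell R$ has no pole along $L$, so the pole is simple. If the $a_j$ in $L$ did not span $L$, some form $\ell'$ independent of $\ell$ would vanish on all of them. Then $\ell'R$ would have a pole along $L$, and every factor of $Q_{\ell'}$ would be transversal to $L$, contrary to (R1). So $L$ is spanned by generators. By (R3), it is the span of a facet. Writing $\ell_F$ for a form that defines the facet $F$, we conclude that
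\[
R=\frac{P}{\prod_F\ell_F}\qquad\mbox{for some polynomial }P.
\]

We proceed by induction on $\dim V$. In dimension one the only facet is $\{0\}$, and (R2) forces $P$ to be constant. Both assertions follow.

Let $\dim V\geqslant2$. For a facet $F$, let $J_F=\{j\mid a_j\in F\}$, and let $R_F$ be the restriction of $\ell_FR$ to the span of $F$. We claim that $R_F\in\mathcal R(J_F)$.

Property (R3) holds because no other facet meets the relative interior of $F$. For $j\in J_F$, the denominators of $R$ and $R_F$ have the same degree along $a_j$, namely the number of facets that do not contain $a_j$. Restriction cannot raise $\deg_jP$, so (R2) holds.

For (R1), take a non-zero form on the span of $F$ and extend it to a form $\ell$ on $V$. Write $Q_\ell=Q''Q'$, where $Q'$ collects the factors with $j\in J_F$. The factors of $Q''$ are transversal to $F$, and $Q''$ annihilates $Q'(\ell R)$. Hence $Q'(\ell R)$ has no pole along $F$. The operator $Q'$ commutes with multiplication by $\ell_F$ and with restriction to the span of $F$, so $Q'(\ell R_F)=0$. This proves the claim.

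Now suppose that $R_F=0$, so that $\ell_F$ divides $P$. Let $F'$ be a facet adjacent to $F$. The face $F\cap F'$ is a facet of $F'$ and lies in no third facet of $K$. Thus $R_{F'}$ has no pole along it, and $R_{F'}=0$ by the induction hypothesis. The adjacency graph of the facets is connected, so every $\ell_{F'}$ divides $P$. Then $R$ is a polynomial, and (R2) gives $R=0$.

We have shown that, for every facet $F$, the linear map $R\mapsto R_F$ from $\mathcal R(J)$ to $\mathcal R(J_F)$ is injective. This gives both assertions.
\end{proof}

\subsection{The axiomatisation}

\begin{theorem}\label{thm:main}
Let $n\geqslant3$ and $\F_0\subseteq\F\subseteq2^N\setminus\{\varnothing,N\}$.
\begin{itemize}
\item[\rm(a)] A strict Core selector $f\colon\B^\circ\to\R^N$ is continuous, translation covariant and separable if and only if $f=G^b$ for some $b\in H$. The vector $b$ is unique.
\item[\rm(b)] The coalitional Gately value $G$ is the only one of these selectors that is scale covariant. If $\F$ is invariant under all permutations of $N$, it is also the only one that is anonymous.
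\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:exist} shows that each $G^b$ has the three properties, and Theorem \ref{thm:homeo} shows that $b$ is unique. For the remaining part of assertion (a), let $f$ satisfy (i)--(iii). By (ii), it suffices to determine $f$ on the open convex set
\[
U=\{v\in\B^\circ\mid v(N)=0\}\subset\R^\F .
\]

\medskip\noindent
\emph{Step 1: The potential and the vector $b$.}
Let $\Omega$ be a potential of $f$ on $U$, with weights $w_S=\Omega s_S^f$. By Lemma \ref{lem:potential}, these functions are continuous. For $z\in H$, property (ii) shows that $\Omega(\cdot+z)$ is another potential on $U$. It is therefore a constant multiple of $\Omega$. The logarithm of the multiplier is additive and continuous in $z$. Hence there is some $b\in H$ with
\begin{equation}\label{eq:quasi}
\Omega(v+z)=e^{b\cdot z}\,\Omega(v)\qquad(v\in U,\ z\in H).
\end{equation}

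Fix $v\in U$ and $S\in\F$. For $t\geqslant0$, the game $v-t\delta_S$ is in $U$. The allocations $f(v-t\delta_S)$ are bounded, because they satisfy the Core constraints of $v$ for all singletons or for all coalitions $N-i$. So $s_S^f(v-t\delta_S)=t+O(1)$. Since $w_S$ is constant along this ray,
\begin{equation}\label{eq:limit}
w_S(v)=\lim_{t\to\infty}t\,\Omega(v-t\delta_S).
\end{equation}
Thus $\Omega$ determines $f$, and proportional potentials determine the same selector. It remains to prove that $\Omega$ is a multiple of $Z_b$ on $U$.

\medskip\noindent
\emph{Step 2: A finite exponential expansion.}
Let $V=\R^\F/H$, which has dimension $m$. Write $p$ for the class of $v$ and $a_S$ for the class of $-\delta_S$. We regard functions on $V$ as functions on $\R^\F$. The pairing $\ip\cdot\cdot$ identifies the dual of $V$ with $A_0$, and under this identification $\ell(a_S)=-\ell_S$.

The form $\sum_S\eta^S$ from Lemma \ref{lem:geometry}(a) is negative on every $a_S$. So the $a_S$ are non-zero and generate a pointed cone $K$. They span $V$, and $U$ is the preimage of the interior of $K$. Put $D_S=-\partial/\partial v(S)$, which acts on $V$ as differentiation along $a_S$.

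From $v=f(v)-\sum_Ss^f_S(v)\,\delta_S$ we obtain $p=\sum_Ss_S^f(v)\,a_S$. Hence, for every linear form $\ell$ on $V$,
\begin{equation}\label{eq:functional}
\ell\,\Omega=\sum_{S\in\F}\ell(a_S)\,w_S .
\end{equation}
In the sense of distributions $D_Sw_S=0$. Therefore
\begin{equation}\label{eq:pde}
\Big(\prod_{S\colon\ell(a_S)\neq0}D_S\Big)(\ell\,\Omega)=0\qquad\mbox{on }U.
\end{equation}

Call a hyperplane of $V$ a \emph{wall} if it is spanned by some of the $a_S$. Choose a defining form $\ell_L$ for each wall $L$, and put $W=\prod_L\ell_L$ and $k=\deg W$. By (\ref{eq:functional}), for each wall $L$ the function $W\Omega$ is a linear combination of the functions $(W/\ell_L)\,w_S$ with $a_S\notin L$. Each of these is annihilated by the corresponding $D_S^k$. Together with (\ref{eq:quasi}), this shows that $W\Omega$ is annihilated by the constant coefficient operators
\begin{equation}\label{eq:operators}
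\prod_{S\colon a_S\notin L}D_S^k\quad(L\mbox{ a wall})\qquad\mbox{and}\qquad\partial_z-b\cdot z\quad(z\in H),
\end{equation}
where $\partial_z$ is differentiation along the additive game $z$.

Let $y\in\mathbb C^\F$ be a common zero of their symbols, and put $J(y)=\{S\in\F\mid y_S=0\}$. The second group of symbols says that $y$, with a uniquely determined coordinate $y_N$ added, satisfies the equations of $A_b$. The first group implies that $\{a_S\mid S\in J(y)\}$ is contained in no wall, and hence spans $V$. Two common zeros with the same set $J(y)$ differ by a complex linear form on $V$ that vanishes on a spanning set, so they coincide. Consequently there are finitely many common zeros. Each is real, because its conjugate is a common zero with the same set $J(y)$.

By Hilbert's Nullstellensatz, for each $S$ the ideal generated by the symbols contains a non-zero polynomial in $y_S$ alone that has only real roots. So $W\Omega$ satisfies, in each variable separately, a linear differential equation with constant coefficients and real characteristic roots. The smooth solutions of such a system on a box form a finite-dimensional space of exponential polynomials. By mollification, every continuous weak solution belongs to that space. Since $U$ is connected, one expression is valid throughout $U$:
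\begin{equation}\label{eq:expansion}
W\Omega=\sum_{y\in E}e^{\ip yv}\,P_y ,
\end{equation}
where $E\subset\R^\F$ is finite and the $P_y$ are non-zero polynomials.

Distinct exponentials are linearly independent over the rational functions. The operators (\ref{eq:operators}) therefore annihilate each term of (\ref{eq:expansion}) separately. Comparing terms of highest degree shows that each $y\in E$ is a common zero of the symbols. It follows that $\partial_zP_y=0$ for $z\in H$. So we may regard $E$ as a subset of $A_b$, and $R_y=P_y/W$ as a rational function on $V$.

\medskip\noindent
\emph{Step 3: The exponents are vertices of $Y_b$.}
Fix $S\in\F$. Let $\mu=\min_{y\in E}y_S$, and let $\nu$ be the largest value of $\deg_SR_y$ among the $y\in E$ with $y_S=\mu$. Let $E'$ be the set of those $y\in E$ that attain both $\mu$ and $\nu$. For generic $v\in U$, as $t\to\infty$,
\[
\Omega(v-t\delta_S)=e^{-\mu t}\,t^\nu\Big(\sum_{y\in E'}e^{\ip yv}\,\gamma_y(p)+o(1)\Big),
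\]
where the leading coefficients $\gamma_y$ are non-zero rational functions. By linear independence, the sum is non-zero for generic $v$. The left-hand side tends to $0$ by (\ref{eq:limit}). So either $\mu>0$, or $\mu=0$ and $\nu<0$.

This holds for every $S$. Hence each $y\in E$ belongs to $Y_b$, and $\deg_SR_y<0$ for all $S\in J(y)$. Since $\{a_S\mid S\in J(y)\}$ spans $V$, the point $y$ is a vertex of $Y_b$. For the vertices outside $E$ we put $P_y=R_y=0$.

\medskip\noindent
\emph{Step 4: For every vertex $y$ we have $R_y\in\mathcal R(J(y))$.}
The relevant cone is $K_y\subseteq K$, generated by the $a_S$ with $S\in J(y)$. Property (R2) was shown in Step 3. Separating the exponentials in (\ref{eq:pde}) gives
\[
\Big(\prod_{S\colon\ell(a_S)\neq0}(D_S-y_S)\Big)(\ell R_y)=0 .
\]
If $y_S\neq0$, the operator $D_S-y_S$ is injective on rational functions, because $D_S$ lowers $\deg_S$. Cancelling these factors leaves (R1).

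For (R3), let $L$ be a wall that meets the interior of $K$. Since $\Omega$ is finite on $U$, the sum (\ref{eq:expansion}) vanishes on a non-empty open part of the preimage of $L$. Two exponentials agree on that hyperplane exactly when their exponents differ by a multiple of $\ell_L$. Linear independence on the hyperplane now gives, for each vertex $y$,
\begin{equation}\label{eq:cancel}
\sum_{y'}P_{y'}=0\quad\mbox{on }L,\qquad\mbox{where $y'$ ranges over the vertices of $Y_b$ on the line }y+\R\ell_L .
\end{equation}
Suppose that $L$ meets the interior of $K_y$. Then $\ell_L$ takes both signs on $\{a_S\mid S\in J(y)\}$, so $y$ is the only point of $Y_b$ on the line $y+\R\ell_L$. By (\ref{eq:cancel}), $\ell_L$ divides $P_y$. Cancelling all such factors from $P_y/W$ gives (R3).

\medskip\noindent
\emph{Step 5: One coefficient determines all the others.}
Let $\mathcal S$ be the vector space of families $(P_y)$ of polynomials on $V$, indexed by the vertices of $Y_b$, such that $P_y/W\in\mathcal R(J(y))$ for all $y$ and (\ref{eq:cancel}) holds for every wall that meets the interior of $K$. We claim that $\dim\mathcal S\leqslant1$.

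Let $y$ and $y'$ be the endpoints of a bounded edge of $Y_b$. Put $\ell=y'-y\in A_0$ and $L=\ker\ell$. The constraints that are tight along an edge have rank $m-1$. So $L$ is spanned by the $a_S$ with $S\in J(y)\cap J(y')$, and it is a wall. Furthermore,
\[
\ell(a_S)=-y'_S\leqslant0\quad\mbox{for }S\in J(y),\qquad\ell(a_S)=y_S\geqslant0\quad\mbox{for }S\in J(y').
\]
Thus $K_y$ and $K_{y'}$ lie on opposite sides of $L$, and each has a facet that spans $L$. In particular, $L$ meets the interior of $K$. A line contains at most two vertices, so (\ref{eq:cancel}) reads $P_y+P_{y'}=0$ on $L$.

Suppose that a family in $\mathcal S$ has $P_y=0$. Then $\ell$ divides $P_{y'}$. Since $W$ has no repeated factor, $P_{y'}/W$ has no pole along $L$. Lemma \ref{lem:rigid} gives $P_{y'}=0$. The vertices and bounded edges of a polyhedron without lines form a connected graph, so the whole family vanishes. Hence, for any fixed vertex $y_0$, the map $(P_y)\mapsto P_{y_0}/W$ embeds $\mathcal S$ in $\mathcal R(J(y_0))$. The claim follows from Lemma \ref{lem:rigid}.

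Steps 1--4 apply equally to the selector $G^b$ and its potential $Z_b$, which satisfies (\ref{eq:quasi}) with the same $b$. So $\Omega$ and $Z_b$ both come from non-zero elements of $\mathcal S$, and they are proportional. By (\ref{eq:limit}), $f=G^b$. This proves assertion (a).

\medskip\noindent
To show assertion (b), substitute $y\mapsto\lambda y$ in the integrals to obtain $G^b(\lambda v)=\lambda\,G^{\lambda b}(v)$. By Theorem \ref{thm:homeo}, $G^b$ is scale covariant exactly when $\lambda b=b$ for all $\lambda>0$, that is, when $b=0$. Similarly, $G^{\pi b}(\pi v)=\pi G^b(v)$ for each permutation $\pi$ that preserves $\F$. If all permutations do so, anonymity means that $\pi b=b$ for all $\pi$. For $b\in H$ this again means $b=0$.
\end{proof}

\noindent
Theorems \ref{thm:homeo} and \ref{thm:main} together show that a single decision fixes the whole rule.

\begin{corollary}
For every $v\in\B^\circ$ and every $x\in C^\circ(v)$, there is exactly one continuous, translation covariant and separable strict Core selector $f$ with $f(v)=x$.
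\end{corollary}

\section{The coalitional Gately value of $n$-player games}

\subsection{Closed form and the relationship with the Gately value}

A collection $\mathcal B\subseteq\F$ is \emph{balanced} if $\sum_{S\in\mathcal B}\lambda_S\one_S=\one_N$ for some positive weights $\lambda_S$. For a minimal balanced collection the weights are unique, and these weight vectors are the extreme points of the polytope of all balancing weights \citep{Shapley67}. For such a collection, write $\ell_{\mathcal B}(v)=v(N)-\sum_{S\in\mathcal B}\lambda_Sv(S)$.

\begin{theorem}\label{thm:formula}
\begin{itemize}
\item[\rm(a)] On $\B^\circ$, the value $G$ is a rational function of the worths.
\item[\rm(b)] $G$ has a unique continuous extension to $\B$. For every $v\in\B$, the allocation $G(v)$ lies in the relative interior of $C(v)$.
\end{itemize}
\end{theorem}

\begin{proof}
The extreme rays of the cone $Y_0$ are generated by the vectors $y^{\mathcal B}$ that carry the weights of a minimal balanced collection and have $y_N^{\mathcal B}=-1$. They satisfy $\ip{y^{\mathcal B}}v=-\ell_{\mathcal B}(v)$. Triangulate $Y_0$ into simplicial cones $\Delta$ spanned by these vectors, and let $\det\Delta$ be the determinant of the generators of $\Delta$. Integration over each cone gives
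\begin{equation}\label{eq:closed}
Z_0(v)=\sum_\Delta\frac{|\det\Delta|}{\prod_{y^{\mathcal B}\in\Delta}\ell_{\mathcal B}(v)} .
\end{equation}
Each $Z_0^S$ has an expansion of the same kind. This proves (a).

To show (b), fix $v\in\B$ and a point $x$ in the relative interior of $C(v)$. Put $q_S=s_S(v,x)$ and $\mathcal E=\{S\in\F\mid q_S=0\}$. The coalitions in $\mathcal E$ have zero surplus on the whole Core. If $z\in H$ has $z(S)\geqslant0$ on $\mathcal E$, then $x+\varepsilon z\in C(v)$ for small $\varepsilon>0$, so $z(S)=0$ on $\mathcal E$. By Stiemke's theorem of the alternative, some $\eta\in A_0$ is positive on $\mathcal E$ and zero on $\F\setminus\mathcal E$.

Let $v^k\to v$ with $v^k\in\B^\circ$. The distance from a point to a non-empty polyhedron with fixed constraint normals is at most a constant times the largest violation of a constraint \citep{Hoffman}. So there are $x^k\in C^\circ(v^k)$ with $x^k\to x$. Put $q^k_S=s_S(v^k,x^k)>0$, so that $q^k\to q$.

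Let $X$ be the image of $A_0$ under the projection $y\mapsto(y_S)_{S\in\F\setminus\mathcal E}$, and let $X_+$ be its non-negative part. For $u\in X$, let $\Phi(u)$ be the set of $y\in A_0$ that project to $u$ and are non-negative on $\mathcal E$. With a fixed Lebesgue measure on the parallel fibres, define
\[
h_k(u)=\int_{\Phi(u)}\exp\Big(-\sum_{S\in\mathcal E}q_S^k\,y_S\Big).
\]
By (\ref{eq:pairing}) and Fubini's theorem,
\[
Z_0(v^k)=\int_{X_+}\exp\Big(-\sum_{S\in\F\setminus\mathcal E}q^k_S\,u_S\Big)\,h_k(u)\,du .
\]
For $T\in\F\setminus\mathcal E$, the quantity $Z_0^T(v^k)$ is the corresponding integral over $X_+\cap\{u_T=0\}$.

Let $\iota\colon X\to A_0$ be a linear right inverse of the projection. Since $\eta$ is positive on $\mathcal E$, there is a constant $c$ such that
\[
\Phi(0)+c\|u\|\eta\ \subseteq\ \Phi(u)-\iota(u)\ \subseteq\ \Phi(0)-c\|u\|\eta\qquad\mbox{for all }u\in X.
\]
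It follows that
\[
\Big|\log\frac{h_k(u)}{h_k(0)}\Big|\leqslant c'\,\|u\|\sum_{S\in\mathcal E}q_S^k ,
\]
with $c'$ independent of $k$ and $u$. The last sum tends to $0$, while $q_S>0$ outside $\mathcal E$. By dominated convergence, $Z_0(v^k)/h_k(0)$ and $Z_0^T(v^k)/h_k(0)$ converge to the integrals of $\exp(-\sum_{S\notin\mathcal E}q_Su_S)$ over their respective domains. These limits are finite and positive, and they do not depend on the sequence $(v^k)$.

So the surplus at $G(v^k)$ of each $T\notin\mathcal E$ has a positive limit that does not depend on the sequence. The surplus of each $S\in\mathcal E$ tends to $0$, because the $G(v^k)$ are bounded and all their cluster points lie in $C(v)$. The surpluses determine the allocation. Hence $G$ has a limit at $v$, and this limit is in the relative interior of $C(v)$. As $\B^\circ$ is dense in $\B$, these limits define the unique continuous extension.
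\end{proof}

\noindent
We make no claim that (\ref{eq:closed}) is an efficient way of computing $G$ for large games. For complete $\F$ there are $(1+o(1))\,2^{n^2-n+1}/n!$ minimal balanced collections \citep{BZ}, and all of them occur. For small families the formula is short, as in (\ref{eq:example}). For the smallest family it is Gately's.

Following \citet{GM}, call $v$ \emph{regular} if all $c_i\geqslant0$, some $c_i>0$, and $\sum_jv_j\leqslant v(N)\leqslant\sum_jM_j$. The Gately value of a regular game is
\[
g_i(v)=v_i+\frac{c_i}{\sum_jc_j}\Big(v(N)-\sum_jv_j\Big).
\]

\begin{corollary}\label{cor:gately}
Let $\F=\F_0$. The Gately value is the unique strict Core selector that is continuous, translation covariant, scale covariant and separable. Moreover, $G(v)=g(v)$ for every regular game $v$. In particular, this applies to ordinary three-player games, for which $\F_0$ is complete.
\end{corollary}

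\begin{proof}
The Core consists of the allocations with $v_i\leqslant x_i\leqslant M_i$ for all $i$. Define $\ell_1$ and $\ell_4$ as in Section 2, so that $\ell_1+\ell_4=\sum_jc_j$. Then $\B^\circ$ is the set on which $\ell_1$, $\ell_4$ and all $c_i$ are positive, which is the interior of the class of regular games. On this set
\[
s^g_{\{i\}}=\frac{c_i\,\ell_1}{\ell_1+\ell_4}>0\qquad\mbox{and}\qquad s^g_{N-i}=\frac{c_i\,\ell_4}{\ell_1+\ell_4}>0 .
\]
With $\Omega=(1/\ell_1+1/\ell_4)/\prod_jc_j$, the weights are
\[
w_{\{i\}}=\frac1{\ell_4\prod_{j\neq i}c_j}\qquad\mbox{and}\qquad w_{N-i}=\frac1{\ell_1\prod_{j\neq i}c_j}.
\]
The first does not involve $v_i$, and the second does not involve $v(N-i)$. So $g$ is separable. The other three properties are immediate, and Theorem \ref{thm:main} gives $g=G$ on $\B^\circ$. By continuity, the equality extends to all regular games.
\end{proof}

\paragraph{Independence of the axioms}

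None of the three properties can be dropped from Theorem \ref{thm:main}(a), even for $n=3$.

The Nucleolus \citep{Schmeidler} is a continuous, translation and scale covariant strict Core selector. It differs from $g$ in the trade example of \citet[Section 2]{GM}, and hence in nearby strictly balanced games. So it is none of the $G^b$, and it is not separable.

For $b\in H\setminus\{0\}$, the selector $v\mapsto G^{v(N)b}(v)$ is continuous and separable. By Theorem \ref{thm:homeo} it does not coincide with any single $G^{b'}$, so it is not translation covariant.

Finally, let $\Gamma$ be the non-empty set of games in $\B^\circ$ for which $\hat x=(v_1,M_2,M_3)$ is an allocation. With $\theta=1/\ell_1+1/\ell_4$, put $f=(\theta g+\hat x)/(\theta+1)$ on $\Gamma$ and $f=g$ elsewhere. This is a translation covariant strict Core selector that is discontinuous. Add $1/(c_1c_2c_3)$ to the potential of $g$ on $\Gamma$. The weights of $\{2\}$, $\{3\}$ and $\{2,3\}$ then increase on $\Gamma$ by $1/(c_1c_3)$, $1/(c_1c_2)$ and $1/(c_2c_3)$ respectively, and the other weights do not change. The equation that defines $\Gamma$ involves none of $v_2$, $v_3$ and $v(23)$. So $f$ has a potential and is separable.

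\subsection{Monotonicity, duality and the Shapley value}

With five or more players, no Core selector can guarantee that every member of a coalition weakly gains when the coalition's worth rises \citep{Young}. \citet{Zhou} showed that the Nucleolus gives this guarantee to the coalition as a whole. The next result shows that $G$ does so too. It also carries over two properties that \citet{GM} established for the Gately value, namely self-duality and agreement with the Shapley value on 2-games.

The dual of $v$ is $v^*(S)=v(N)-v(N\setminus S)$, with $v(\varnothing)=0$. We write $u_T$ for the unanimity game of $T$, and by a \emph{2-game} we mean a linear combination of the $u_T$ with $|T|=2$.

\begin{proposition}\label{prop:properties}
Let $\F$ be complete and let $v\in\B$.
\begin{itemize}
\item[\rm(a)] If $S\in\F$, $t>0$ and $v+t\delta_S\in\B$, then $0\leqslant\sum_{i\in S}\big(G_i(v+t\delta_S)-G_i(v)\big)\leqslant t$.
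\item[\rm(b)] If $v(T\cup\{i\})\geqslant v(T\cup\{j\})$ for all $T\subseteq N\setminus\{i,j\}$, then $G_i(v)\geqslant G_j(v)$.
\item[\rm(c)] The game $-v^*$ is balanced, and $G(-v^*)=-G(v)$.
\item[\rm(d)] If $v$ is a 2-game, then $G(v)$ is the Shapley value of $v$.
\end{itemize}
\end{proposition}

\begin{proof}
By raising $v(N)$ slightly and using continuity, it suffices to prove (a)--(c) for strictly balanced games.

To show (a), let $\rho(r)=e^{rv(S)}Z^S_{-r\one_S}(v)/Z_0(v)$. By (\ref{eq:slice}), this is a continuous probability density on $[0,\infty)$. Denote its mean by $\bar r$. The surplus of $S$ is $\rho(0)$, and the derivative of this surplus with respect to $v(S)$ is $-\rho(0)\bar r$. The total payoff of $S$ therefore has derivative $1-\rho(0)\bar r$. Marginals of log-concave functions are log-concave \citep{Prekopa}, so $\rho(0)\rho(r+r')\leqslant\rho(r)\rho(r')$ for $r,r'\geqslant0$. Integrating over $r$ and $r'$ gives $0\leqslant\rho(0)\bar r\leqslant1$, as required.

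To show (b), put $z=\one_{\{i\}}-\one_{\{j\}}$. By (\ref{eq:surplus}), it is enough to prove $Z_{tz}(v)\geqslant Z_{-tz}(v)$ for $t>0$. For $T\subseteq N\setminus\{i,j\}$, replace $y_{T\cup\{i\}}$ and $y_{T\cup\{j\}}$ by their sum $\sigma_T$ and their difference $\theta_T$. The conditions that define $Y_{tz}$ become $|\theta_T|\leqslant\sigma_T$ and $\sum_T\theta_T=2t$, together with conditions that involve neither $t$ nor $\theta$.

Fix all variables other than $\theta$. Up to a factor independent of $t$, the integral over $\theta$ is the value at $2t$ of the convolution of the functions
\[
\theta\mapsto e^{\gamma_T\theta}\,\one_{[-\sigma_T,\sigma_T]}(\theta),\qquad\gamma_T=\tfrac12\big(v(T\cup\{i\})-v(T\cup\{j\})\big)\geqslant0 .
\]
Each of these is a non-negative mixture of indicators of intervals $[r,\sigma_T]$ with $r\geqslant-\sigma_T$. Such intervals have non-negative midpoints. A convolution of their indicators is log-concave and symmetric about a non-negative point, so it is at least as large at $2t$ as at $-2t$. Integration gives the desired inequality.

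To show (c), note that $s_S(v,x)=s_{N\setminus S}(-v^*,-x)$, and that a change in $v(S)$ alters $-v^*$ only at $N\setminus S$. Hence $v\mapsto-G(-v^*)$ is a scale covariant strict Core selector that satisfies (i)--(iii). By Theorem \ref{thm:main} it equals $G$.

To show (d), let $x$ be the Shapley value of the 2-game $v$. Both $s_S(v,x)$ and $s_{N\setminus S}(v,x)$ equal half the total dividend of the pairs that $S$ splits. Therefore $-v^*=v-2x$. Assertion (c) and translation covariance give $-G(v)=G(v)-2x$, so $G(v)=x$.
\end{proof}

\noindent
The last example shows one weakness of the Gately value that $G$ inherits and one that it removes.

\begin{example}
Let $n=3$, with $v(12)=v(13)=v(N)=1$ and all other worths zero. Then $G(v)=g(v)=(1,0,0)$. If $v(N)$ rises to $\tfrac{11}{10}$, the payoff of player 1 falls to $\tfrac{121}{130}$. So $G$ is not monotonic in the worth of the grand coalition.

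Now let $n=5$, let $\F$ be complete, and take $v=u_{12}+3u_{345}$. \citet{GM} show that the Gately value of this convex game pays $\{1,2\}$ only $\tfrac8{11}$, which is less than its worth. Every Core allocation pays $1$ to $\{1,2\}$ and $3$ to $\{3,4,5\}$. Theorem \ref{thm:formula}(b) and anonymity therefore give $G(v)=\big(\tfrac12,\tfrac12,1,1,1\big)$, which is also the Shapley value of the game.
\end{example}

\begin{thebibliography}{99}
\small

\bibitem[Arkani-Hamed et al.(2017)]{ABL} Arkani-Hamed, N., Y. Bai and T. Lam (2017): ``Positive Geometries and Canonical Forms,'' \emph{Journal of High Energy Physics}, 2017(11), 39.

\bibitem[Baumbach and Winter(2026)]{BW} Baumbach, T. and M. Winter (2026): ``Rational Barycentric Coordinates and Low Degree Adjoints,'' arXiv:2611.02110.

\bibitem[Bludov and Zuev(2025)]{BZ} Bludov, M.~V. and N.~K. Zuev (2025): ``Enumerating Minimal Balanced Collections,'' arXiv:2511.19323.

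\bibitem[Brion(1988)]{Brion} Brion, M. (1988): ``Points entiers dans les poly\`edres convexes,'' \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 21, 653--663.

\bibitem[Charnes et al.(1978)]{CRS} Charnes, A., J. Rousseau and L. Seiford (1978): ``Complements, Mollifiers and the Propensity to Disrupt,'' \emph{International Journal of Game Theory}, 7, 37--50.

\bibitem[Dahmen and Micchelli(1985)]{DM} Dahmen, W. and C.~A. Micchelli (1985): ``On the Local Linear Independence of Translates of a Box Spline,'' \emph{Studia Mathematica}, 82, 243--263.

\bibitem[Dubuc(1977)]{Dubuc} Dubuc, S. (1977): ``Crit\`eres de convexit\'e et in\'egalit\'es int\'egrales,'' \emph{Annales de l'Institut Fourier}, 27, 135--165.

\bibitem[Garc\'ia-Segador et al.(2025)]{GGM} Garc\'ia-Segador, P., M. Grabisch and P. Miranda (2025): ``On the Set of Balanced Games,'' arXiv:2501.14341.

\bibitem[Gately(1974)]{Gately1974} Gately, D. (1974): ``Sharing the Gains from Regional Cooperation: A Game Theoretic Application to Planning Investment in Electric Power,'' \emph{International Economic Review}, 15, 195--208.

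\bibitem[Gilles and Mallozzi(2023)]{GM} Gilles, R.~P. and L. Mallozzi (2023): ``Gately Values of Cooperative Games,'' arXiv:2208.10189, version of July 2023.

\bibitem[Gilles and van den Brink(2025)]{GB} Gilles, R.~P. and R. van den Brink (2025): ``Construction of Compromise Values for Cooperative Games,'' arXiv:2503.05381.

\bibitem[Hart and Mas-Colell(1989)]{HM} Hart, S. and A. Mas-Colell (1989): ``Potential, Value, and Consistency,'' \emph{Econometrica}, 57, 589--614.

\bibitem[Hoffman(1952)]{Hoffman} Hoffman, A.~J. (1952): ``On Approximate Solutions of Systems of Linear Inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, 49, 263--265.

\bibitem[Ju et al.(2005)]{JSWD} Ju, T., S. Schaefer, J. Warren and M. Desbrun (2005): ``A Geometric Construction of Coordinates for Convex Polyhedra Using Polar Duals,'' \emph{Eurographics Symposium on Geometry Processing}.

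\bibitem[Littlechild and Vaidya(1976)]{LV} Littlechild, S.~C. and K.~G. Vaidya (1976): ``The Propensity to Disrupt and the Disruption Nucleolus of a Characteristic Function Game,'' \emph{International Journal of Game Theory}, 5, 151--161.

\bibitem[Monderer et al.(1992)]{MSS} Monderer, D., D. Samet and L.~S. Shapley (1992): ``Weighted Values and the Core,'' \emph{International Journal of Game Theory}, 21, 27--39.

\bibitem[Monderer and Shapley(1996)]{MS} Monderer, D. and L.~S. Shapley (1996): ``Potential Games,'' \emph{Games and Economic Behavior}, 14, 124--143.

\bibitem[Myerson(1980)]{Myerson} Myerson, R.~B. (1980): ``Conference Structures and Fair Allocation Rules,'' \emph{International Journal of Game Theory}, 9, 169--182.

\bibitem[Ortmann(2000)]{Ortmann} Ortmann, K.~M. (2000): ``The Proportional Value for Positive Cooperative Games,'' \emph{Mathematical Methods of Operations Research}, 51, 235--248.

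\bibitem[Pr\'ekopa(1973)]{Prekopa} Pr\'ekopa, A. (1973): ``On Logarithmic Concave Measures and Functions,'' \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34, 335--343.

\bibitem[Schmeidler(1969)]{Schmeidler} Schmeidler, D. (1969): ``The Nucleolus of a Characteristic Function Game,'' \emph{SIAM Journal on Applied Mathematics}, 17, 1163--1170.

\bibitem[Shapley(1967)]{Shapley67} Shapley, L.~S. (1967): ``On Balanced Sets and Cores,'' \emph{Naval Research Logistics Quarterly}, 14, 453--460.

\bibitem[Staudacher and Anwander(2019)]{SA} Staudacher, J. and J. Anwander (2019): ``Conditions for the Uniqueness of the Gately Point for Cooperative Games,'' arXiv:1901.01485.

\bibitem[Wachspress(1975)]{Wachspress} Wachspress, E.~L. (1975): \emph{A Rational Finite Element Basis}, Academic Press.

\bibitem[Warren(1996)]{Warren96} Warren, J. (1996): ``Barycentric Coordinates for Convex Polytopes,'' \emph{Advances in Computational Mathematics}, 6, 97--108.

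\bibitem[Warren(2003)]{Warren03} Warren, J. (2003): ``On the Uniqueness of Barycentric Coordinates,'' \emph{Contemporary Mathematics}, 334, 93--99.

\bibitem[Young(1985)]{Young} Young, H.~P. (1985): ``Monotonic Solutions of Cooperative Games,'' \emph{International Journal of Game Theory}, 14, 65--72.

\bibitem[Zhou(1991)]{Zhou} Zhou, L. (1991): ``A Weak Monotonicity Property of the Nucleolus,'' \emph{International Journal of Game Theory}, 19, 407--411.

\end{thebibliography}

\end{document}
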